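# Temporal Difference-difference Learning over Nonconvex Classes: How Many Fits Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy evaluation with a nonlinear approximator is usually organized as a sequence of regressions. With on-policy data and a convex function class, about $H=1/(1-\gamma)$ regressions suffice, whereas gradient temporal difference objectives can have condition number $H^2$. Gradient-DD learning was designed to speed up gradient methods through a trust region on values, and its extension to nonlinear approximators was left open. We determine the attainable speed when the approximator is an arbitrary finite class that contains the value function and is accessed only by fitting it to data. With independent on-policy transitions, $\Theta(H^2\log(1/\varepsilon))$ regressions are necessary and, given enough data, sufficient for relative error $\varepsilon\le 1/2$ in the worst case. The lower bound holds for every sample size, every loss that is a sum over states, and every way of combining the fitted functions. With trajectory segments of $\tau\le H/20$ steps, the answer is $\Theta((H/\tau)^2\log(1/\varepsilon))$. The barrier disappears if a loss may couple the two ends of a transition. Penalizing differences of temporal difference errors then needs only $O(H\log(H/\varepsilon))$ fits, and $\Omega(H)$ fits are necessary whatever the loss.

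## 1 Introduction

Value iteration contracts at rate $\gamma$, so it evaluates a policy in about $H=1/(1-\gamma)$ rounds. With function approximation, each round becomes a regression. The count remains about $H$ if the data are on-policy and the class is convex, because projection onto a convex set does not increase distances. Nonlinear approximators generally form nonconvex classes, and for them temporal difference (TD) learning can diverge even on-policy [3].

Gradient methods such as GTD2 [2] obtain stability by descending a squared Bellman error. Squaring raises the condition number from order $H$ to order $H^2$. Zhu and Murray [1] proposed Gradient-DD learning to recover the speed of TD. Their objective penalizes the distance between successive value functions. They analyzed linear approximation and named nonlinear representations as the main direction for further work.

Because their penalty involves values rather than weights, it makes sense for any function class, and it turns a gradient TD step into a least-squares fit. This raises a precise question. Can a trust region, a momentum term, or any other use of previous fits give an arbitrary approximator the speed of value iteration?

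We show that the answer depends on the form of the loss. The table gives the worst-case number of fits for relative error $\varepsilon<1/2$. It assumes independent on-policy data in unlimited supply, and a finite class that contains the value function and is accessed only through fits.

| Loss and data | Sufficient | Necessary |
|---|---|---|
| Sum over states, single transitions | $O(H^2\log\frac1\varepsilon)$ | $\Omega(H^2\log\frac1\varepsilon)$ |
| Sum over states, segments of $\tau\le H/20$ steps | $O(\frac{H^2}{\tau^2}\log\frac1\varepsilon)$ | $\Omega(\frac{H^2}{\tau^2}\log\frac1\varepsilon)$ |
| Arbitrary loss, single transitions | $O(H\log\frac H\varepsilon)$ | $\Omega(H)$ |

The main result is the quadratic lower bound. In this model, the $H^2$ associated with gradient methods belongs to the problem itself, and it is present without any distribution shift. A trust region on values attains it. A trust region on TD errors is not a sum over states, and it restores the contraction factor $\gamma$.

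### 1.1 Related Work

Analyses of fitted value iteration usually assume that the class is closed under the Bellman operator [4, 5], or restore a contraction by reweighting [6]. Minimax estimators [5, 7] replace closure by a helper class, but require a saddle point to be computed. Dikkala et al. [8, Section 7] reduce such a problem to regression and classification when the helper class is convex. These works give upper bounds on the number of fits, or do not count them.

The closest lower bound we know is that of Li, Lan and Pananjady [9]. They show that methods confined to the span of past temporal differences need $\Omega(H\log(1/\varepsilon))$ evaluations of the Bellman operator. We count fits, impose no span restriction, and obtain a bound that is larger by a factor $H$. Limits of optimization oracles are also known for Frank–Wolfe methods [10], online learning [11] and exploration [12]. We know of no earlier superlinear bound on the number of regressions needed for realizable on-policy evaluation.

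Our upper bounds adapt established ideas. The transposed correction in Eqn. (2) comes from projection methods for affine variational inequalities [13, 14] and from their use with linear minimization oracles [15]. Eqn. (1) is a Frank–Wolfe step with a quadratic penalty, as in greedy Q-aggregation [16]. The metric $\mathbf W_2$ is the one in which TD is a gradient splitting [17].

Our lower bounds follow the classical plan of revealing one link of a chain per query [18]. They also use the variance decomposition of the return [19] and a Gaussian shift inequality familiar from randomized smoothing [20]. The new ingredients are a chain of posterior samples of the return, and a lemma that forces an exact minimizer to follow this chain.

## 2 Fitted methods for temporal difference learning

### 2.1 Problem definition and background

A fixed policy induces a Markov reward process on a measurable state space, with transition operator $\mathbf P$, mean reward $R$ and discount rate $\gamma\in(0,1)$. Its value function $V$ is the fixed point of the Bellman operator $\mathbf Bf=R+\gamma\mathbf Pf$.

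The data are $n$ independent segments $(s_{i,0},r_{i,0},s_{i,1},\dots,s_{i,\tau})$ with $s_{i,0}\sim d$. They are *on-policy* if $d$ is stationary. For $\tau=1$ we write a transition as $(s,r,s')$ and its TD error as $\delta_f=r+\gamma f(s')-f(s)$. We write $\hat{\mathrm E}$ for the sample average, and
$$\|h\|_D^2=\mathrm E\,h(s)^2,\qquad \|h\|_+^2=\mathrm E[h(s)^2+h(s')^2].$$

The approximator is a finite class $\mathcal F$, which may be exponentially large. The goal is an estimate with $\|\hat V-V\|_D\le\varepsilon\|V\|_D$.

### 2.2 Learning through fits

In a **fit**, an algorithm submits a real-valued Borel loss $L$ of the array $(f(s_{i,t}))_{i,t}$. It receives an exact minimizer $f\in\mathcal F$ and may read its values at all sampled states. Ties are resolved by a fixed ordering of $\mathcal F$, which is part of the problem. A fit is a **regression** if
$$L=\sum\nolimits_{i,t}\ell_{i,t}\big(f(s_{i,t})\big).$$
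The functions $\ell_{i,t}$ are arbitrary. Weighted squared, Huber and quantile losses with any targets are all regressions.

A **fitted algorithm** chooses each loss using the rewards, the values of earlier fits, and its own random numbers. After receiving $f^1,\dots,f^K$, it chooses a function $\Psi$ from the same information and outputs
$$\hat V(s)=\Psi\big(f^1(s),\dots,f^K(s)\big).$$
Its memory and computation are unlimited.

This model includes fitted value iteration, penalties on changes of value, momentum or Anderson extrapolation of value functions, boosting, and least-squares TD on the span of earlier fits. Section A.5 extends the main lower bound to algorithms that see the names of states and choose further states to examine.

## 3 Fitted temporal difference-difference learning

In this section and the next, $\tau=1$. The objective of [1] is a squared Bellman error plus $\kappa$ times the squared distance to the previous value function. We linearize the first term using a helper $\eta_k\approx\mathbf B\bar V_k-\bar V_k$, as GTD2 does, and measure the distance at both ends of a transition. Let $g_f$ be the least-squares fit of $\delta_f$ in a helper class $\mathcal G$. This gives a fitted form of Gradient-DD:
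$$
\begin{aligned}
f_k&\in\arg\min_{f\in\mathcal F}\ \hat{\mathrm E}\big[2\eta_k(s)\delta_f+\kappa(f-\bar V_k)^2(s)+\kappa(f-\bar V_k)^2(s')\big],\\
\bar V_{k+1}&=(1-\alpha)\bar V_k+\alpha f_k,\qquad \eta_{k+1}=(1-\alpha)\eta_k+\alpha g_{f_k}.
\end{aligned}\tag{1}
$$
Completing the square shows that the first line is a least-squares regression.

With on-policy data, the helper can be replaced by two stored numbers per transition. On each transition, put
$$\mathbf f=\begin{pmatrix}f(s)\\ f(s')\end{pmatrix},\qquad \mathbf r=\begin{pmatrix}r\\0\end{pmatrix},\qquad \mathbf M=\begin{pmatrix}1/2&-\gamma\\0&1/2\end{pmatrix},$$
and store a vector $\mathbf u_k\in\mathbb R^2$ that estimates $(V(s),V(s'))^\top$. For a positive definite $2\times2$ matrix $\mathbf W$, let $\|\mathbf x\|_{\mathbf W}^2=\hat{\mathrm E}[\mathbf x^\top\mathbf W\mathbf x]$. Starting from $\mathbf u_0=0$, iterate
$$
\begin{aligned}
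f_k&\in\arg\min_{f\in\mathcal F}\ \hat{\mathrm E}\big[(\mathbf M\mathbf u_k-\mathbf r)^\top\mathbf f\big]+\tfrac12\|\mathbf f-\mathbf u_k\|_{\mathbf W}^2,\\
\mathbf u_{k+1}&=\mathbf u_k+\alpha\,\mathbf W^{-1}\mathbf M^\top(\mathbf f_k-\mathbf u_k).
\end{aligned}\tag{2}
$$
The output after $k$ rounds is one further fit, $\hat V_k\in\arg\min_{f\in\mathcal F}\|\mathbf f-\mathbf u_k\|^2_{\mathbf W}$.

We consider two trust regions:
$$\mathbf W_1=\frac{1-\gamma}{2}\,\mathbf I,\qquad \mathbf W_2=\frac12\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix}.$$
The first is the value penalty of Gradient-DD, and with it every fit is an ordinary least-squares regression. For the second,
$$2\,\mathbf x^\top\mathbf W_2\mathbf x=(x_1-\gamma x_2)^2+(1-\gamma^2)x_2^2 .$$
At $\mathbf x=\mathbf f-\mathbf u_k$, the first term is the squared difference between the new TD error and the stored one.

## 4 Convergence Analysis

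Let $\omega$ be the largest value of $|\hat{\mathrm E}[XY]-\mathrm E[XY]|$ as $X$ and $Y$ range over the variables $r$, $f(s)$ and $f(s')$, with $f\in\mathcal F$. If these are square integrable, then $\omega\to0$ almost surely. If their sub-Gaussian norms are $O(1)$, Bernstein's inequality [22, Section 2.8] and a union bound give $\omega=O(\sqrt{\log(2|\mathcal F|)/n})$ with probability $0.99$, provided $n\ge\log(2|\mathcal F|)$.

**Theorem 1.** *Suppose that (A1) the transitions are independent and on-policy, (A2) $V\in\mathcal F$, and (A3) the reward and all members of $\mathcal F$ are square integrable. Consider Eqn. (2).*

*(a) With $\mathbf W=\mathbf W_1$ and $\alpha=1/(6H^2)$,*
$$\|\hat V_k-V\|_D^2\le4\Big(1-\frac1{6H^2}\Big)^k\|V\|_D^2+64H\omega .$$

*(b) With $\mathbf W=\mathbf W_2$ and $\alpha=1-\gamma^2$,*
$$\|\hat V_k-V\|_D^2\le8H\gamma^{2k}\|V\|_D^2+64H\omega .$$

*Proof sketch.* We use only the fact that $f_k$ has no larger loss than $V$. This bounds the first-order change in the squared distance from $\mathbf u_k$ to the true values. The trust-region term cancels the second-order change. See Section A.1. ∎

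For longer segments, apply Theorem 1 to $(s_0,\sum_{t<\tau}\gamma^tr_t,s_\tau)$ with discount rate $\gamma^\tau$. Since $1-\gamma^\tau\ge\tau/(2H)$ for $\tau\le H$, this gives all three upper bounds in the table.

With a helper, the quadratic count also holds off-policy.

**Proposition 1.** *Assume (A2) and (A3). Suppose that the transitions are independent, and that the density of $d$ with respect to a stationary distribution lies in $[1/\lambda,\lambda]$. Let $\mathcal G$ be a finite square-integrable class containing $\mathbf Bf-f$ for every $f\in\mathcal F$, and include the variables $g(s)$, $g\in\mathcal G$, in the definition of $\omega$. Run Eqn. (1) from $\bar V_0\in\mathcal F$ and $\eta_0=g_{\bar V_0}$, with $\kappa=1/(4\lambda^2H^2)$ and $\alpha=\kappa/8$. Then, for an absolute constant $C$,*
$$\|\bar V_k-V\|_D^2\le\frac2\kappa(1-\alpha)^{2k}\|\bar V_0-V\|_+^2+\frac{C\omega}{\kappa^2}.$$

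The proof is in Section A.2. We have not optimized the statistical terms in either result.

## 5 Lower Bounds

We now construct two tasks on which no fitted algorithm does substantially better.

### 5.1 Reward-tape task

In the first task the state is a tape holding all future rewards, and a transition advances the tape by one cell.

**Theorem 2.** *Let $1\le\tau\le H/20$, let $0<\varepsilon\le1/2$, and put*
$$K=\Big\lfloor\frac{H^2}{50\,\tau^2}\,\log\frac1\varepsilon\Big\rfloor .$$
*There are a Markov reward process with deterministic transitions, a stationary distribution $d$, and a finite class $\mathcal F\ni V$ with the following properties.*

*(i) For every $f\in\mathcal F$, the variable $f(s)$ is standard normal under $d$. Moreover, $\log|\mathcal F|$ is bounded by a polynomial in $H$ and $1/\varepsilon$.*

*(ii) For every $n$, every fitted algorithm that makes at most $K$ regressions on $n$ independent on-policy segments of $\tau$ steps has $\|\hat V-V\|_D>\varepsilon$ with probability at least $0.9$.*

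*Proof sketch.* Take $\tau=1$. Let $v$ be the variance of the return given what the first $j$ fits reveal up to the current state. Seeing one step further explains only $(1-\gamma^2)v$ of this variance.

We place in $\mathcal F$ functions that are posterior samples of the return, given that extra step. At each single state, such a function has the same conditional law as $V$. Many noisy copies of it ensure that one of them wins the next regression.

A posterior sample carries a signal of variance about $v/H$ in noise of variance about $v$. Observing it therefore reduces $v$ by only about $v/H^2$, and the construction can be repeated. The details are in Section A.3. ∎

By (i) and Theorem 1, polynomially many samples suffice for this task, so the obstacle is the number of regressions. A helper of the kind used in Eqn. (1) does not remove the obstacle: transitions are deterministic, so the observed TD errors already equal the Bellman residuals. The dependence on $H$ in Proposition 1 is therefore optimal up to a logarithm.

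### 5.2 Look-ahead task

A loss that couples successive states can solve the reward-tape task at once, by minimizing the squared TD error. In the second task the state reveals only the next $\lfloor H/4\rfloor$ rewards. The true value function then has nonzero TD errors, which other functions can imitate.

**Theorem 3.** *Let $H\ge32$. There are a Markov reward process, a stationary distribution $d$, and a finite class $\mathcal F\ni V$, with every $f(s)$ standard normal and $\log|\mathcal F|=O(H^6)$, such that the following holds. For every $n$, every fitted algorithm that makes at most $\lfloor H/32\rfloor$ fits, with arbitrary losses, on $n$ independent on-policy transitions has $\|\hat V-V\|_D\ge1/2$ with probability at least $0.9$.*

The proof is in Section A.4. Thus Theorem 1(b) is optimal up to its logarithmic factor.

## 6 Conclusion and discussion

For arbitrary realizable classes, evaluating a policy from independent on-policy transitions takes $\Theta(H^2\log(1/\varepsilon))$ regressions in the worst case. A value trust region of the kind introduced in Gradient-DD achieves this count, and no extrapolation of earlier fits improves its order. Two changes do help. Segments of $\tau$ steps save a factor $\tau^2$, and a penalty on differences of TD errors saves a factor $H$, up to a logarithm.

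The results have three limitations. First, they treat fitting as a black box. The upper bounds require fits at least as good as $V$ on the submitted loss, and the lower bounds do not cover methods that inspect an approximator's parameters or gradients. Second, the hard classes are built for the purpose and take unbounded Gaussian values, so particular architectures may be easier. Third, we have not determined the optimal count for coupled losses with off-policy data.

## A Appendix

### A.1 Proof of Theorem 1

Both parameter choices satisfy
$$\mathbf W\preceq\tfrac12(\mathbf M+\mathbf M^\top)=\mathbf W_2,\qquad \alpha\,\mathbf M\mathbf W^{-1}\mathbf M^\top\preceq\mathbf W.\tag{A.1}$$
For $\mathbf W_1$, use $\lambda_{\min}(\mathbf W_2)=(1-\gamma)/2$ and $\|\mathbf M\|^2\le\frac12+\gamma^2\le\frac32$. For $\mathbf W_2$, direct multiplication gives $\mathbf M\mathbf W_2^{-1}\mathbf M^\top=\mathbf W_2/(1-\gamma^2)$.

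Let $\mathbf v=(V(s),V(s'))^\top$. For $f\in\mathcal F$ and $e=f-V$,
$$(\mathbf M\mathbf v-\mathbf r)^\top(\mathbf f-\mathbf v)=\big(\tfrac12V(s)-\gamma V(s')-r\big)e(s)+\tfrac12V(s')e(s').$$
By stationarity, the expectation of this quantity is $-\mathrm E[\delta_Ve(s)]=0$. Its sample average is therefore at most $6\omega$ in absolute value.

Put $\mathbf x_k=\mathbf u_k-\mathbf v$ and $\mathbf y_k=\mathbf f_k-\mathbf u_k$, so that $\mathbf f_k-\mathbf v=\mathbf x_k+\mathbf y_k$. Comparing the losses of $f_k$ and $V$ gives
$$\hat{\mathrm E}\big[(\mathbf M\mathbf x_k)^\top(\mathbf x_k+\mathbf y_k)\big]\le\tfrac12\|\mathbf x_k\|_{\mathbf W}^2-\tfrac12\|\mathbf y_k\|_{\mathbf W}^2+6\omega .$$
By the first part of (A.1),
$$2\,\hat{\mathrm E}\big[(\mathbf M\mathbf x_k)^\top\mathbf y_k\big]\le-\|\mathbf x_k\|_{\mathbf W}^2-\|\mathbf y_k\|_{\mathbf W}^2+12\omega .$$
By the second part,
$$\|\mathbf x_{k+1}\|_{\mathbf W}^2\le\|\mathbf x_k\|_{\mathbf W}^2+2\alpha\,\hat{\mathrm E}\big[(\mathbf M\mathbf x_k)^\top\mathbf y_k\big]+\alpha\|\mathbf y_k\|_{\mathbf W}^2\le(1-\alpha)\|\mathbf x_k\|_{\mathbf W}^2+12\alpha\omega .$$
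Hence $\|\mathbf x_k\|_{\mathbf W}^2\le(1-\alpha)^k\|\mathbf v\|_{\mathbf W}^2+12\omega$.

The output is at least as close to $\mathbf u_k$ as $V$ is. Thus $h=\hat V_k-V$ satisfies $\|\mathbf h\|_{\mathbf W}\le2\|\mathbf x_k\|_{\mathbf W}$. Replacing sample averages by expectations changes $\|\mathbf h\|^2_{\mathbf W}$ by at most $8\omega$ and $\|\mathbf v\|^2_{\mathbf W}$ by at most $2\omega$. Therefore
$$\mathrm E[\mathbf h^\top\mathbf W\mathbf h]\le4(1-\alpha)^k\,\mathrm E[\mathbf v^\top\mathbf W\mathbf v]+64\omega .$$
For any function $h$, stationarity gives $\mathrm E[\mathbf h^\top\mathbf W_1\mathbf h]=\|h\|_D^2/H$ and $\|h\|_D^2/H\le\mathrm E[\mathbf h^\top\mathbf W_2\mathbf h]\le2\|h\|_D^2$. Both claims follow. ∎

### A.2 Proof of Proposition 1

Let $\mathbf A=\mathbf I-\gamma\mathbf P$, and let $\pi$ be the stationary distribution. The constant $C$ may change from line to line. Since $\mathbf P$ does not expand $L^2(\pi)$, we have $\|\mathbf Ah\|_D^2\ge\|h\|_\pi^2/(\lambda H^2)$. Also $\|h\|_+^2\le2\lambda\|h\|_\pi^2$. Hence
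$$2\kappa\|h\|_+^2\le\|\mathbf Ah\|_D^2\le2\|h\|_+^2 .$$
The symmetric form $Q(x,y)=\langle\mathbf Ax,\mathbf Ay\rangle_D-\kappa\langle x,y\rangle_+$ thus satisfies $\kappa\|h\|_+^2\le Q(h,h)\le2\|h\|_+^2$.

The helper's population loss is $\|g-(\mathbf Bf-f)\|_D^2$ plus a term free of $g$. Its sample loss differs from this by at most $16\omega$. So $\|g_f-(\mathbf Bf-f)\|_D^2\le32\omega$.

Put $x_k=\bar V_k-V$ and $e_k=f_k-V$. By convexity, $\|\eta_k+\mathbf Ax_k\|_D\le6\sqrt\omega$. Since $\eta_k$ and $\bar V_k$ are convex combinations of class members, the objective in Eqn. (1) is within $C\omega$ of its population version. Comparing $f_k$ with $V$ gives
$$2Q(x_k,e_k)+\kappa\|e_k\|_+^2\le C\omega+12\sqrt\omega\,\|\mathbf Ae_k\|_D\le\frac{C\omega}\kappa+\frac\kappa2\|e_k\|_+^2 .$$
Now $x_{k+1}=(1-\alpha)x_k+\alpha e_k$ and $2\alpha\le(1-\alpha)\kappa/2$. Expanding,
$$Q(x_{k+1},x_{k+1})\le(1-\alpha)^2Q(x_k,x_k)+C\alpha\omega/\kappa .$$
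Iterating and dividing by $\kappa$ proves the claim. ∎

### A.3 Proof of Theorem 2

Put $\theta=\tau/H\le1/20$, $\beta=\varepsilon/2$ and $\rho=1-1/\tau$. Note that $\gamma^{2\tau}\ge1-2\theta\ge0.9$. Let $N_1,\dots,N_K$ be given by Lemma 2 (Section A.6) with $p=\tau+1$.

**The process.** Take the following mutually independent Gaussian sequences, indexed by $t\in\mathbb Z$:

- rewards $r_t$, which are i.i.d. $N(0,1-\gamma^2)$;
- for $j\le K$, a stationary sequence $\zeta_j(t)=\rho\,\zeta_j(t-1)+\sqrt{1-\rho^2}\,z_j(t)$ with i.i.d. standard normal innovations $z_j(t)$;
- for $j\le K$ and $l\le N_j$, an i.i.d. standard normal sequence $\xi_{j,l}(t)$.

A state is a realization of all these sequences, and $d$ is their joint law. A transition pays $r_0$ and shifts every sequence by one place. Thus $d$ is stationary, and the value of the state reached at time $t$ is
$$G_t=\sum\nolimits_{u\ge0}\gamma^ur_{t+u}\sim N(0,1).$$
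We identify a function of the state with the stationary sequence of its values along the trajectory.

**The class.** Define recursively
$$
\begin{aligned}
\mathcal K^j_t&=\sigma\big(r_u:u<t;\ \ a_i(u):1\le i\le j,\ u\le t\big),\qquad v_j=\mathrm{Var}(G_t\mid\mathcal K^j_t),\\
a_{j+1}(t)&=\mathrm E[G_t\mid\mathcal K^j_{t+\tau}]+\sigma_j\,\zeta_{j+1}(t),\qquad\qquad\ \ \ \sigma_j^2=\gamma^{2\tau}v_j-\beta^2 .
\end{aligned}
$$
All variables are jointly Gaussian and stationary, so $v_j$ is a number independent of $t$. Clearly $v_0=1$. The next lemma shows in particular that $\sigma_j^2>0$.

**Lemma 1.** *If $v_j\ge\varepsilon^2$, then $\sigma_j^2\ge v_j/2$ and $v_{j+1}\ge(1-72\theta^2)v_j$.*

*Proof.* The first claim follows from $\sigma_j^2\ge0.9v_j-v_j/4$.

Write $m_t=\mathrm E[G_t\mid\mathcal K_t^j]$ and
$$\delta_t=r_t+\gamma m_{t+1}-m_t=\mathrm E[G_t\mid\mathcal K^j_{t+1}]-\mathrm E[G_t\mid\mathcal K^j_t].$$
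Then $\delta_t$ is $\mathcal K^j_{t+1}$-measurable and independent of $\mathcal K^j_t$. Moreover, $G_t-m_t=\sum_{u\ge t}\gamma^{u-t}\delta_u$. By stationarity, $\mathrm{Var}(\delta_t)=(1-\gamma^2)v_j$. Thus $Z=G_0-m_0$ satisfies
$$0\le\mathrm{Cov}(Z,\delta_u)\le2v_j/H\qquad(u\ge0).\tag{A.2}$$

For $t\le0$, the variable $a_{j+1}(t)$ is the sum of a $\mathcal K_0^j$-measurable term and $b_t+\sigma_j\zeta_{j+1}(t)$, where
$$b_t=\sum\nolimits_{u=0}^{t+\tau-1}\gamma^{u-t}\delta_u .$$
This sum is empty for $t\le-\tau$. Consequently, $\mathcal K_0^{j+1}$ is generated by $\mathcal K^j_0$, by $(\zeta_{j+1}(t))_{t\le-\tau}$, and by the $\tau$ variables
$$o_t=b_t-\rho\,b_{t-1}+\sigma_j\sqrt{1-\rho^2}\,z_{j+1}(t),\qquad-\tau<t\le0 .$$
The first two families are jointly independent of $(Z,\mathbf o)$. Hence
$$v_{j+1}=v_j-\mathbf c^\top\mathrm{Cov}(\mathbf o)^{-1}\mathbf c,\qquad c_t=\mathrm{Cov}(Z,o_t).$$

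The innovations $z_{j+1}$ are independent of the $\delta_u$, so
$$\mathrm{Cov}(\mathbf o)\succeq\sigma_j^2(1-\rho^2)\mathbf I\succeq\frac{v_j}{2\tau}\,\mathbf I .$$
Next,
$$b_t-\rho\,b_{t-1}=(1-\rho\gamma)\,b_t+\rho\gamma^\tau\delta_{t+\tau-1}.$$
Here $1-\rho\gamma\le2/\tau$, and $b_t$ has at most $\tau$ terms, each with a coefficient in $[0,1]$. By (A.2), $0\le c_t\le6v_j/H$. Therefore
$$v_j-v_{j+1}\le\frac{2\tau}{v_j}\cdot\tau\cdot\frac{36v_j^2}{H^2}=72\theta^2v_j .\qquad∎$$

For $\theta\le1/20$ we have $1-72\theta^2\ge e^{-80\theta^2}$. Induction and the choice of $K$ give
$$v_j\ge e^{-80\theta^2j}\ge\varepsilon^{8/5}\qquad(0\le j\le K).\tag{A.3}$$

The class $\mathcal F$ consists of $V$ and the functions
$$f_{j,l}(t)=a_j(t)+\beta\,\xi_{j,l}(t),\qquad 1\le j\le K,\quad 1\le l\le N_j .$$
We call $j$ the *level* of $f_{j,l}$. The class is ordered by level, with $V$ last.

The rewards $r_t,\dots,r_{t+\tau-1}$ are $\mathcal K^j_{t+\tau}$-measurable, so $\mathrm{Var}(G_t\mid\mathcal K^j_{t+\tau})=\gamma^{2\tau}v_j$. It follows that
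$$\mathrm{Var}(a_{j+1}(t))=1-\gamma^{2\tau}v_j+\sigma_j^2=1-\beta^2.\tag{A.4}$$
Every member of $\mathcal F$ is therefore standard normal. Lemma 2 gives $\log|\mathcal F|=O(\tau^4K^4\varepsilon^{-4})$. This proves (i).

**Matching conditional laws.** Fix $i\ge j\ge1$ and $0\le t\le\tau$. We have $\mathcal K_\tau^{j-1}\subseteq\mathcal K^{i-1}_{t+\tau}$, and $\zeta_i$ is independent of both fields. The tower property gives
$$\mathrm E[a_i(t)\mid\mathcal K_\tau^{j-1}]=\mathrm E[G_t\mid\mathcal K_\tau^{j-1}].$$
Equal conditional means, joint Gaussianity and (A.4) then give
$$\mathrm{Var}(a_i(t)\mid\mathcal K_\tau^{j-1})=\mathrm{Var}(G_t\mid\mathcal K_\tau^{j-1})-\beta^2 .$$
In particular, the conditional law of $a_i(t)$ is the same for all $i\ge j$.

**One level per regression.** Consider a *restricted run* of the algorithm, in which the $j$-th regression is solved over levels at most $j$.

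Let $\mathcal E_j$ be generated by the algorithm's random numbers and, for each of the $n$ segments, by $\mathcal K^j_\tau$ and the sequences $\xi_{i,l}$ with $i\le j$. All observed rewards and all sampled values of functions of level at most $j$ are $\mathcal E_j$-measurable. By induction, the $j$-th loss of the restricted run is $\mathcal E_{j-1}$-measurable.

Condition on $\mathcal E_{j-1}$. Grouping the terms of this loss by their position in the segment writes it as
$$\sum\nolimits_{t=0}^{\tau}L_t\big(f(s_{1,t}),\dots,f(s_{n,t})\big)$$
with fixed functions $L_t$. The segments remain independent. The matching conditional laws therefore give condition (c1) of Lemma 2 in dimension $n$. Condition (c2) holds by construction.

Hence, with probability at least $1-1/(10K)$, some function of level $j$ has a loss no larger than that of $V$ or of any function of higher level. A union bound over $j$ shows that, with probability at least $0.9$, every restricted answer is also the answer over $\mathcal F$. On this event the actual run equals the restricted run.

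**The error.** On the same event, $V$ is never returned. As a function of a fresh state, $\hat V$ is then measurable with respect to $\mathcal K_0^K$ and the sequences $\xi_{j,l}$. The latter are independent of $(G_0,\mathcal K_0^K)$. By (A.3),
$$\|\hat V-V\|_D^2\ge v_K\ge\varepsilon^{8/5}>\varepsilon^2 .$$
This proves (ii). ∎

### A.4 Proof of Theorem 3

Put $T=\lfloor H/4\rfloor$ and $K=\lfloor H/32\rfloor$. Then $4K\le T/2$ and $\gamma^{2T}\ge1/2$. Let the rewards be i.i.d. $N(0,\nu)$, where
$$\nu=\Big(\sum\nolimits_{u<T}\gamma^{2u}\Big)^{-1}\in[1/T,\,2/T].$$
Put $\beta^2=\nu/16$, and take $N_j$ from Lemma 2 with $p=1$.

The state at time $t$ holds $r_t,\dots,r_{t+T-1}$, together with independent noise sequences specified below. A transition pays $r_t$, appends a fresh reward, and shifts the noise sequences. The value is $G_t=\sum_{u<T}\gamma^ur_{t+u}$, which is standard normal.

For $1\le j\le K$, define
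$$h_j(t)=\sum\nolimits_{u\ge0}w_{j,u}\,r_{t+u},\qquad w_{j,u}=\gamma^u\min\{1,(j-u/4)_+\}.$$
Thus $w_{j,u}=\gamma^u$ for $u\le4(j-1)$, and $w_{j,u}=0$ for $u\ge4j$.

The weights decrease from $1$ to $0$ in steps of at most $\frac14+\frac1{32}$. Hence
$$\mathrm{Var}(h_j(0)-h_j(1))\le\tfrac{41}{32}\nu,\qquad \mathrm{Var}(G_0-G_1)\ge(1+\gamma^{2T-2})\nu\ge\tfrac32\nu .$$
The coefficients of $h_j(0)+h_j(1)$ lie between zero and those of $G_0+G_1$, and the coefficient of $r_T$ vanishes. Therefore
$$\mathrm{Var}(G_0+G_1)-\mathrm{Var}(h_j(0)+h_j(1))\ge\nu/2 .$$

Let $\Gamma$ and $\Gamma_j$ be the covariance matrices of $(G_0,G_1)$ and $(h_j(0),h_j(1))$. Both have eigenvectors $(1,\pm1)$. The bounds above show that $\Gamma-\Gamma_j-\beta^2\mathbf I$ is positive definite. Its diagonal entries are equal, so it is the covariance of two consecutive terms of a stationary first-order Gaussian autoregression $\zeta_j$.

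Take the $\zeta_j$ and i.i.d. standard normal sequences $\xi_{j,l}$ to be mutually independent and independent of the rewards. Define
$$a_j=h_j+\zeta_j,\qquad f_{j,l}=a_j+\beta\,\xi_{j,l}.$$
Let $\mathcal F$ consist of these functions, ordered by level, followed by $V$. Every pair $(f(0),f(1))$ has covariance $\Gamma$, and $\log|\mathcal F|=O(K^4\beta^{-4})=O(H^6)$.

Let $\mathcal K^j=\sigma(r_0,\dots,r_{4j};\ \zeta_i:i\le j)$. This field determines the observed reward and the pairs $(a_i(0),a_i(1))$ for $i\le j$.

For $i\ge j$, the pair $(a_i(0),a_i(1))$ has the same coefficients on $r_0,\dots,r_{4(j-1)}$ as $(G_0,G_1)$. The two pairs thus have the same conditional mean given $\mathcal K^{j-1}$. Their unconditional covariances differ by $\beta^2\mathbf I$, so their conditional covariances do too. Both conditional covariances are at most $\Gamma\preceq2\mathbf I$.

Lemma 2 therefore applies with $p=1$ in dimension $2n$, where the loss is arbitrary. The restricted-run argument of Section A.3, with $\mathcal K^j$ in place of $\mathcal K^j_\tau$, shows that $V$ is never returned, with probability at least $0.9$. On this event, $\hat V$ at a fresh state does not depend on $r_{4K},\dots,r_{T-1}$. Hence
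$$\|\hat V-V\|_D^2\ge\nu\,(T-4K)\,\gamma^{2T}\ge\tfrac14 .\qquad∎$$

### A.5 Finite state spaces with visible states

**Proposition 2.** *Fix $\gamma,\tau,\varepsilon,K$ as in Theorem 2, and fix $n$ and $n'$. Allow the algorithm to see the names of the sampled states, to use up to $n'$ further states of its choice in regressions and evaluations, and to output $\Psi(s,f^1(s),\dots,f^K(s))$. For all sufficiently large $S$, there is a random on-policy problem with $S$ states, with $V\in\mathcal F$, with $\mathrm E\|V\|_D^2=1$, and with a class of the same size as in Theorem 2, on which every such algorithm has $\|\hat V-V\|_D\ge\varepsilon/3$ with probability at least $0.8$.*

*Proof.* Draw one realization of the sequences in Section A.3, and use the times $1,\dots,S$ as states. State $t<S$ pays $r_t$ and moves to $t+1$. State $S$ pays $G_S-\gamma G_1$ and moves to $1$. The uniform distribution is stationary, and the value of state $t$ is $G_t$. Restrict the functions of $\mathcal F$ to these times, and name the states by a uniformly random permutation. After the run, draw $m$ uniform test states.

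Each newly named state has a uniform position among the unused ones. So, outside an event of probability $o(1)$ as $S\to\infty$, the segments, extra states and test states begin at independent uniform positions that are independent of their names, and no window crosses the end of the cycle.

The rewards and function values in each window form a finite Gaussian vector. Covariances between two windows vanish as their distance grows, since all variables are square-summable linear combinations of i.i.d. sequences. Discard coordinates that are linear functions of others in the same window. The joint law then converges in total variation to that of independent windows. This convergence does not depend on the algorithm.

In the limiting experiment the names are internal randomness, and the algorithm is a fitted algorithm on $n+n'$ segments. With probability at least $0.9$, it never receives $V$. The errors at the test states are then independent given the run. Each is conditionally normal with variance $v_K\ge\varepsilon^2$, so it exceeds $\varepsilon/2$ in absolute value with probability at least $0.6$.

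By Hoeffding's inequality, we can fix $m$ so that the observed fraction of such test states is within $0.05$ of its conditional mean with probability $0.99$, in each of the two experiments. In the finite problem, with probability at least $0.88-o(1)$, half of all states therefore have error at least $\varepsilon/2$. This gives $\|\hat V-V\|_D^2\ge\varepsilon^2/8$. ∎

### A.6 A Lemma

The following lemma makes an exact minimizer prefer the lowest unexplored level. Its constants depend neither on the dimension nor on the losses.

**Lemma 2.** *Let $K,p\ge1$ and $0<\beta\le1$. There are integers $N_1,\dots,N_K$, with $\log N_i=O(p^4K^4\beta^{-4})$, for which the following holds. Fix $j\le K$, a dimension $m$, and Borel functions $L_1,\dots,L_p:\mathbb R^m\to\mathbb R$. For $j\le i\le K$, $l\le N_i$ and $t\le p$, let $\mathbf a_{i,t}$, $\mathbf y_t$ and $\boldsymbol\xi_{i,l,t}$ be random vectors such that:*

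*(c1) $\mathbf a_{i,t}\sim N(\boldsymbol\mu_t,\Sigma_t)$ and $\mathbf y_t\sim N(\boldsymbol\mu_t,\Sigma_t+\beta^2\mathbf I)$, where $\Sigma_t\preceq2\mathbf I$. Their joint law is arbitrary.*

*(c2) The $\boldsymbol\xi_{i,l,t}$ are i.i.d. standard normal vectors, independent of the family $(\mathbf a_{i,t})$.*

*Then, with probability at least $1-1/(10K)$, the smallest of the scores*
$$\sum\nolimits_tL_t(\mathbf a_{i,t}+\beta\boldsymbol\xi_{i,l,t})\quad(j\le i\le K,\ l\le N_i)\qquad\text{and}\qquad\sum\nolimits_tL_t(\mathbf y_t)$$
*is attained at level $i=j$.*

*Proof.* We use three standard facts about a standard normal vector $\boldsymbol\xi$. Let $\Phi$ be the normal distribution function.

- **(G1)** If $\Pr(\boldsymbol\xi\in A)\ge\Phi(u)$, then $\Pr(\boldsymbol\xi+\mathbf h\in A)\ge\Phi(u-\|\mathbf h\|)$. This is the Neyman–Pearson lemma; see [20].
- **(G2)** If $\Pr(\boldsymbol\xi\in A)\ge1/2$, then $\Pr(\mathrm{dist}(\boldsymbol\xi,A)\ge x)\le e^{-x^2/2}$ for $x>0$ [21].
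- **(G3)** In dimension $p$, $\Pr(\|\boldsymbol\xi\|>\sqrt p+x)\le e^{-x^2/2}$ for $x>0$ [21].

Set
$$\Delta=\lceil20pK/\beta^2\rceil,\qquad\Lambda=4p\Delta,\qquad R_i=3\Lambda(K+2-i),\qquad N_i=\big\lceil e^{(R_i-\Lambda)^2/2}\big\rceil .$$
Since $R_1\le24pK\Delta$, the bound on $\log N_i$ holds.

We treat $\mathbf y$ as the only member of level $K+1$. On an enlarged probability space, and separately for each $t$, we may write $\mathbf y_t=\mathbf a_{K+1,t}+\beta\boldsymbol\xi_{K+1,1,t}$. Here $\mathbf a_{K+1,t}\sim N(\boldsymbol\mu_t,\Sigma_t)$, and $\boldsymbol\xi_{K+1,1,t}$ is standard normal and independent of it.

*Step 1: ranks.* Let $q_t(\mathbf a,u)$ be the lower $\Phi(u)$-quantile of $L_t(\mathbf a+\beta\boldsymbol\xi)$. It is nondecreasing in $u$, and (G1) gives
$$q_t(\mathbf a,u)\le q_t\big(\mathbf a',\,u+\|\mathbf a-\mathbf a'\|/\beta\big).\tag{A.5}$$
Apply the probability integral transform conditionally on $\mathbf a_{i,t}$, with independent randomization at atoms. This yields standard normal variables $U_{i,l,t}$ such that, almost surely,
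$$L_t(\mathbf a_{i,t}+\beta\boldsymbol\xi_{i,l,t})=q_t(\mathbf a_{i,t},U_{i,l,t}).$$
By (c2), for each $i\le K$ the vectors $\mathbf U_{i,l}=(U_{i,l,t})_{t\le p}$ are i.i.d. $N(0,\mathbf I_p)$.

*Step 2: ranks are comparable across levels.* Let $\bar q_t(u)$ be a median of $q_t(\mathbf a,u)$ under $\mathbf a\sim N(\boldsymbol\mu_t,\Sigma_t)$. The sets $\{q_t(\cdot,u)\le\bar q_t(u)\}$ and $\{q_t(\cdot,u)\ge\bar q_t(u)\}$ each have probability at least $1/2$.

By (G2) and $\Sigma_t\preceq2\mathbf I$, the vector $\mathbf a_{i,t}$ is at distance less than $\beta\Delta$ from both sets, except with probability $2e^{-\beta^2\Delta^2/4}\le2e^{-5\Delta}$. In that case (A.5) gives
$$q_t(\mathbf a_{i,t},u-\Delta)\le\bar q_t(u)\le q_t(\mathbf a_{i,t},u+\Delta).$$
Take a union bound over $i$, $t$ and the integers $|u|\le2R_1$. The failure probability is at most $400p^2K^2\Delta e^{-5\Delta}\le e^{-\Delta}$. Outside this event,
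$$q_t(\mathbf a_{j,t},\lfloor u\rfloor-2\Delta)\le\bar q_t(\lfloor u\rfloor-\Delta)\le q_t(\mathbf a_{i,t},u)\tag{A.6}$$
for all $i>j$, all $t$, and all real $u$ with $|u|\le R_1$.

*Step 3: higher levels have ranks in a ball.* For $j<i\le K$, (G3) gives
$$\Pr\big(\max\nolimits_l\|\mathbf U_{i,l}\|>R_i\big)\le2e^{(R_i-\Lambda)^2/2-(R_i-\sqrt p)^2/2}\le2e^{-\Lambda^2}.$$
For $i=K+1$, Markov's inequality gives the bound $p/(9\Lambda^2)$, without any independence across $t$. Outside these events, $\|\mathbf U_{i,l}\|\le R_{j+1}$ for all $i>j$ and all $l$.

*Step 4: level $j$ fills a larger ball.* For each $\mathbf z\in\mathbb Z^p$ with $\|\mathbf z\|\le R_{j+1}+\sqrt p$, consider the cube
$$C_{\mathbf z}=\mathbf z-2\Delta\mathbf 1+[-1,0]^p .$$
Its points have norm at most $R_{j+1}+(2\Delta+2)\sqrt p\le R_j-2\Lambda$. Its Gaussian measure is therefore at least $e^{-p-(R_j-2\Lambda)^2/2}$.

Since $R_j\ge6\Lambda$, the expected number of vectors $\mathbf U_{j,l}$ in $C_{\mathbf z}$ is at least $e^{\Lambda^2}$. There are at most $(2R_1+1)^p\le\Lambda^{2p}\le e^{\Lambda^2}$ such cubes. So all of them are occupied, except with probability $\exp(\Lambda^2-e^{\Lambda^2})\le e^{-\Lambda^2}$.

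*Conclusion.* The three failure probabilities sum to at most
$$e^{-\Delta}+(2K+1)e^{-\Lambda^2}+\frac p{9\Lambda^2}\le\frac1{10K}.$$
Suppose that none of these failures occurs, and take any member $(i,l)$ with $i>j$. Let $\mathbf z=\lfloor\mathbf U_{i,l}\rfloor$, coordinate by coordinate. By Steps 3 and 4, some $\mathbf U_{j,l'}$ lies in $C_{\mathbf z}$. Then $U_{j,l',t}\le\lfloor U_{i,l,t}\rfloor-2\Delta$ for every $t$. By (A.6), each term in the score of $(j,l')$ is at most the corresponding term in the score of $(i,l)$. The smallest score is thus attained at level $j$. ∎
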